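\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\sC}{\mathsf C}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Sharp Parameter Selection for Kernel Ridge Regression without Data Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the cost of tuning kernel ridge regression (KRR) under random design. We select two regularization parameters from the leave-one-out residuals and average the two KRR estimates. If the regression function lies in the reproducing kernel Hilbert space, the risk of the average exceeds that of the best KRR estimate trained on all $n$ samples by $O(1/n)$. The leading constant is one, there is no logarithmic factor, and the candidates may fill the interval $[n^{-1}\log n,1]$. The kernel and the input distribution are arbitrary. The noise may be heteroscedastic and of unknown level, provided that its variance is bounded below and a moment of order greater than four is bounded. We also prove that ordinary leave-one-out cross-validation loses $O(\sqrt{R^*/n}+1/n)$, where $R^*$ is the best risk, and that neither remainder can be improved. Both inequalities extend to every bounded regression function with an explicit additional term.
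\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel ridge regression (KRR) attains optimal learning rates when its regularization parameter is matched to the regularity of the target and the capacity of the kernel \cite{CDV}. In practice the parameter has to be read off the data. The natural benchmark is then the risk of KRR trained on the whole sample with the best parameter for the distribution at hand. How close can a data-driven method come to it?

Hold-out \cite{CY} competes with estimates trained on part of the sample, so its benchmark is weaker. Discrepancy principles \cite{CW,NM} and Lepskii-type principles \cite{DPR,LMP,BMM} use all the data. Lin \cite{Lin} named the waste of samples as the first defect of hold-out, and the logarithmic factors in the rates as a defect of Lepskii's principle. He observed that the resolvent identity makes the difference of two nearby KRR estimates much smaller than their errors, and proposed comparing only successive estimates on a fine grid. A neighbor rule for random features is studied in \cite{WCW}. The results for these principles concern upper bounds for the error, up to constant factors. They do not compare the selected estimate with the actual risk of the best one, and the thresholds typically involve the noise level.

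Much more is known for fixed design, where the error is measured at the observed inputs. There Mallows' criterion and cross-validation are asymptotically efficient under suitable conditions \cite{Li,Andrews}. For homoscedastic noise of known variance, Kneip \cite{Kneip} proved a non-asymptotic inequality without logarithms. Bellec and Yang \cite{BY} showed that, for Gaussian noise, aggregation comes within $O(1/n)$ of the best Tikhonov estimate. For random design, the accuracy of leave-one-out and generalized cross-validation has been established in proportional asymptotics \cite{PWRT} and under concentration assumptions on the kernel eigenfunctions \cite{MS}. Stability arguments need no such assumptions, but give deviations of order at least $n^{-1/2}$ \cite{CG}, which is typically more than the risk itself.

We prove random design counterparts of the theorems of Kneip and of Bellec and Yang, with no assumption on the eigenvalues, the eigenfunctions or the input distribution, and with unknown heteroscedastic noise. To our knowledge these are the first such inequalities against the full-sample benchmark. The starting point is Lin's observation on differences. We show that the error made by leave-one-out in \emph{comparing} two parameters is governed by the difference of the two estimates, however large their risks are.

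\section{Kernel Ridge Regression and Its Oracle}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ and $K_x=K(x,\cdot)$. We scale $K$ so that $\sup_xK(x,x)\le1$. The sample $D=\{(x_i,y_i)\}_{i=1}^n$, $n\ge3$, is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $L_Kf=\int f(x)K_x\,d\rho_X$. KRR and its error are
$$
f_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\},\qquad
\mathcal E(\lambda)=\|f_{D,\lambda}-f_\rho\|_\rho^2 .
$$
Fix $\lambda_0\in[n^{-1}\log n,1]$ and a nonempty closed set $\Lambda\subset[\lambda_0,1]$. It may be the whole interval, a geometric grid, or a grid of points $1/(bk)$ as in \cite{Lin}. The oracle risk is
$$
R^*=\inf_{\lambda\in\Lambda}\E\,\mathcal E(\lambda).
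$$
We need one assumption.

\begin{assumption}\label{A}
The function $f_\rho$ is bounded. There are $q>4$ and $0<\sigma\le M$ such that, for almost every $x$,
$$
\E[(y-f_\rho(x))^2\mid x]\ge\sigma^2,\qquad \E[|y-f_\rho(x)|^q\mid x]\le M^q .
$$
\end{assumption}

The moment bound is weaker than the usual Bernstein condition, while the lower bound on the variance is an additional requirement. The rules below use none of these constants.

The regression function enters through the regularization error $\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}$. Put
\begin{equation}\label{B}
B^2=M^2+\|f_\rho\|_\infty^2+\mathcal D(\lambda_0)/\lambda_0 .
\end{equation}
If $f_\rho\in\mathcal H_K$, as in \cite{CDV,Lin}, then $B^2\le M^2+2\|f_\rho\|_K^2$ for every $n$. In general, the last term of \eqref{B} contributes at most $\mathcal D(\lambda_0)/\log n$ to $B^2/n$.

Let $\mathbb K=(K(x_i,x_j))_{i,j}$ and $y=(y_i)_i$. The leave-one-out residuals \cite{Allen} are
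$$
\ell_i(\lambda)=\frac{((\mathbb K+n\lambda I)^{-1}y)_i}{((\mathbb K+n\lambda I)^{-1})_{ii}} .
$$
Thus $\ell_i(\lambda)$ is the residual at $(x_i,y_i)$ of the minimizer of $\sum_{j\ne i}(f(x_j)-y_j)^2+n\lambda\|f\|_K^2$. Define the cross-validation score and the leave-one-out difference by
$$
\mathcal C(\lambda)=\frac1n\sum_{i=1}^n\ell_i(\lambda)^2,\qquad
\mathcal V(\lambda,\lambda')=\frac1n\sum_{i=1}^n(\ell_i(\lambda)-\ell_i(\lambda'))^2 .
$$
Two obstacles separate this setting from that of \cite{Kneip,BY}. The linear maps $y\mapsto(\ell_i(\lambda))_i$ are in general neither symmetric nor commuting. Moreover, the error has to be transferred from the observed inputs to a new one with accuracy $1/n$, far below the accuracy of the usual comparison between $L_K$ and its empirical version.

\section{Leave-One-Out Parameter Selection for KRR}

In this section $C$ denotes constants that depend only on $q$ and $M/\sigma$. We begin with the property on which both rules rest.

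\begin{proposition}\label{P}
Under Assumption \ref{A}, let $\lambda_*\in[\lambda_0,1]$ be deterministic and let $0<\varepsilon\le1$. There is a random variable $Z\ge0$ with $\E Z\le CB^2/(\varepsilon n)$ such that, for all $\lambda,\lambda'\in[\lambda_0,1]$,
\begin{gather}
\big|\{\mathcal E(\lambda)-\mathcal E(\lambda_*)\}-\{\mathcal C(\lambda)-\mathcal C(\lambda_*)\}\big|\le\varepsilon\mathcal V(\lambda,\lambda_*)+Z,\label{P1}\\
\mathcal V(\lambda,\lambda')\le2\|f_{D,\lambda}-f_{D,\lambda'}\|_\rho^2+\varepsilon\{\mathcal V(\lambda,\lambda_*)+\mathcal V(\lambda',\lambda_*)\}+Z.\label{P2}
\end{gather}
\end{proposition}

By \eqref{P1}, cross-validation can seriously misjudge two estimates only if they are far apart. In that case their midpoint has a much smaller error than the mean of their errors. This suggests rewarding pairs of good estimates that differ.

\begin{definition}[Paired leave-one-out]\label{Def}
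Let $(\hat\lambda_1,\hat\lambda_2)$ minimize
$$
\mathcal C(\lambda)+\mathcal C(\lambda')-\tfrac18\mathcal V(\lambda,\lambda')
$$
over $\Lambda\times\Lambda$, and put $\hat f_D=\frac12(f_{D,\hat\lambda_1}+f_{D,\hat\lambda_2})$.
\end{definition}

The gain from convexity is the idea behind the star estimator \cite{Audibert}, $Q$-aggregation \cite{DRZ} and the midpoint estimator \cite{KRV}. Definition \ref{Def} is a two-point form of $Q$-aggregation, applied to estimates built from the same data that select them. After one eigendecomposition of $\mathbb K$, each candidate costs $O(n^2)$ operations. For at most $n$ candidates the total is $O(n^3)$, the order of one direct KRR solve.

The main result is the following.

\begin{theorem}\label{T1}
Under Assumption \ref{A},
$$
\E\|\hat f_D-f_\rho\|_\rho^2\le\inf_{\lambda\in\Lambda}\E\|f_{D,\lambda}-f_\rho\|_\rho^2+\frac{CB^2}{n}.
$$
\end{theorem}

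The proposition also applies to ordinary cross-validation. Here we can compare with the best parameter for the observed sample.

\begin{theorem}\label{T2}
Let $\hat\lambda$ minimize $\mathcal C$ over $\Lambda$. Under Assumption \ref{A},
$$
\E\Big[\mathcal E(\hat\lambda)-\min_{\lambda\in\Lambda}\mathcal E(\lambda)\Big]\le C\Big(B\sqrt{\frac{R^*}{n}}+\frac{B^2}{n}\Big).
$$
In particular, $\E\,\mathcal E(\hat\lambda)\le(1+o(1))R^*$ whenever $f_\rho\in\mathcal H_K$ and $nR^*\to\infty$.
\end{theorem}

Any bound on the risk of KRR with an a priori parameter in $\Lambda$ therefore passes to both rules. We record the standard case, in terms of the effective dimension $\mathcal N(\lambda)=\Tr(L_K(L_K+\lambda I)^{-1})$.

\begin{corollary}\label{Cor}
Let Assumption \ref{A} hold, $f_\rho\in L_K^r(L^2_{\rho_X})$ and $\mathcal N(\lambda)=O(\lambda^{-s})$, where $r,s\in(0,1]$ and $2r+s>1$. Let $\lambda_0=n^{-1}\log n$, and let $\Lambda$ meet every interval $[\lambda/2,\lambda]\subset[\lambda_0,1]$. Then $\hat f_D$ and $f_{D,\hat\lambda}$ have expected squared error $O(n^{-2r/(2r+s)})$.
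\end{corollary}

The last theorem shows that both remainders are sharp. In particular, Theorem \ref{T1} is false for every rule that selects a single parameter.

\begin{theorem}\label{T3}
There is an absolute constant $c>0$ such that the following holds for all large $n$. In both parts, $\rho$ ranges over distributions with $\|f_\rho\|_K\le1$ and standard Gaussian noise.
\begin{itemize}
\item[(a)] Let $\Lambda=[n^{-1}\log n,1]$. There is a kernel such that every estimator $\tilde f$ has $\E\|\tilde f-f_\rho\|_\rho^2\ge R^*+c/n$ for some $\rho$.
\item[(b)] There are a kernel and a two-point set $\Lambda\subset[n^{-1}\log n,1]$ such that, for every data-driven $\tilde\lambda\in\Lambda$, some $\rho$ has $R^*\le3n^{-2/3}$ and $\E\,\mathcal E(\tilde\lambda)\ge R^*+cn^{-5/6}$.
\end{itemize}
\end{theorem}

Our bounds hold in expectation and in the norm of $L^2_{\rho_X}$. Unlike those of \cite{BMM,Lin}, they do not address the norm of $\mathcal H_K$. We do not know whether the lower bound on the noise variance can be dropped from Theorem \ref{T1}.

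\section{Proofs}

The proof of Proposition \ref{P} separates terms of two kinds. The leading terms are driven by paths with monotone coordinates, and we bound them by chaining as in \cite{Kneip,BY}. The other terms carry a factor $(n\lambda)^{-1}$ in their second moments, which allows us to sum over all scales of $\lambda$.

We use the parameter $t=n\lambda\in J=[t_0,n]$, where $t_0=n\lambda_0\ge\log n>1$, and put $t_*=n\lambda_*$ and $p=q/2>2$. The notation $\lesssim$ hides constants depending only on $q$ and $M/\sigma$. Let $K_i=K_{x_i}$, $\ff=(f_\rho(x_i))_i$ and $\xi=y-\ff$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Expectations and $L^m$ norms \emph{conditional on the inputs} are denoted by $\E_\xi$ and $\|\cdot\|_m$. Whittle's moment inequalities \cite{Whittle} give, for a vector $a$ and a matrix $Q$ depending only on the inputs,
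\begin{equation}\label{Wh}
\|a^T\xi\|_q\lesssim M|a|,\qquad \|\xi^TQ\xi-\E_\xi\xi^TQ\xi\|_p\lesssim M^2\|Q\|_F .
\end{equation}

We allow complex parameters $z$ with $\operatorname{Re}z>0$ and complexify all spaces. Say that $z$ is \emph{near} $T\in J$ if $|z-T|\le T/2$. Then $|\mu+z|\ge(\mu+T)/2$ for all $\mu\ge0$. The blocks $J_T=[T,5T/4]$, with $T\in\mathcal T=\{(5/4)^kt_0:k\ge0\}\cap J$, cover $J$, and $\#\mathcal T\lesssim\log n\le t_0$. If $F$ is holomorphic with values in a Hilbert space, Cauchy's formula gives
\begin{equation}\label{Cauchy}
\sup_{t\in J_T}\big(\|F(t)\|^2+\|TF'(t)\|^2\big)\lesssim\operatorname{av}\|F(z)\|^2,
\end{equation}
where $\operatorname{av}$ is the mean over the circle $|z-T|=T/2$.

Superscripts list deleted observations. For a set $H$ of indices put
$$
\sC^H=\sum_{j\notin H}K_j\otimes K_j,\qquad f_z^H=(\sC^H+z)^{-1}\sum_{j\notin H}y_jK_j,
$$
so that $f_t=f_t^\emptyset=f_{D,t/n}$. Let $A_z=z(\mathbb K+z)^{-1}$, which has norm at most one and satisfies $(A_zy)_i=y_i-f_z(x_i)$. For $i\ne j$ define
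\begin{gather*}
k_i=((\sC^i+z)^{-1}K_i)(x_i),\qquad S_{ij}=((\sC^i+z)^{-1}K_i)(x_j),\qquad S_{ii}=0,\\
\ell_i=y_i-f_z^i(x_i),\qquad \ell_j^i=y_j-f_z^{ij}(x_j).
\end{gather*}
The matrix $S_z=(S_{ij})$ has rows $S_{i\cdot}$, and $(S_zy)_i=f_z^i(x_i)$.

\begin{lemma}\label{L1}
Let $z$ be near $T$. For every sample size and every label vector $y$ the following hold.
\begin{itemize}
\item[(a)] $I-S_z=(I+\diag k)A_z$, with $|k_i|\le2/T$ and $|1+k_i|\ge1$.
\item[(b)] $\|S_z\|\lesssim1$ and $|S_{ij}|\lesssim|S_{ji}|$. All rows and columns of $S_z$ have norm $\lesssim T^{-1/2}$. The rows of $S_T$ have norm at most $1/2$.
\item[(c)] $f_z^i(x_i)-f_z^{ij}(x_i)=S_{ij}\ell_j^i$ and $|\ell_j^i|\lesssim|\ell_i|+|\ell_j|$.
\end{itemize}
\end{lemma}

\begin{proof}
The definitions give
\begin{equation}\label{del}
(\sC^H+z)(f_z-f_z^H)=\sum_{j\in H}(A_zy)_jK_j,\qquad(\sC^i+z)(f_z^i-f_z^{ij})=\ell_j^iK_j .
\end{equation}
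With $H=\{i\}$ we get $\ell_i=(1+k_i)(A_zy)_i$. Since $\|(\sC^H+z)^{-1}\|\le2/T$ and $\operatorname{Re}k_i\ge0$, this proves (a). For $h\in\mathcal H_K$,
\begin{equation}\label{row}
\sum_{j\notin H}|((\sC^H+z)^{-1}h)(x_j)|^2\le\|h\|_K^2\sup_{\mu\ge0}\frac{\mu}{|\mu+z|^2}\le\frac{\|h\|_K^2}{T},
\end{equation}
with an extra factor $1/4$ if $z=T$. This bounds the rows. The rest of (b) follows from (a) and the symmetry of $A_z$. The second identity in \eqref{del} gives the equality in (c). The first, with $H=\{i,j\}$, gives $|\ell_j^i|\lesssim|(A_zy)_i|+|(A_zy)_j|\le|\ell_i|+|\ell_j|$.
\end{proof}

A \emph{rule} $\phi$ assigns to each $H$ a function $\phi^H$ computed from the observations outside $H$. Write $\phi_i=\phi^i(x_i)$ and $\nabla_j\phi_i=\phi^i(x_i)-\phi^{ij}(x_i)$. For two rules define the bilinear form
$$
\Gamma(\phi,\psi)=\sum_{i=1}^n\Big(\phi_i\psi_i-\int\phi^i\psi^i\,d\rho_X\Big),
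$$
and put
$$
N_i(\phi)=\|\phi_i\|_4^2+\sum_{j\ne i}\|\nabla_j\phi_i\|_4^2,\qquad N(\phi)=\sum_iN_i(\phi),\qquad N_\infty(\phi)=\max_iN_i(\phi).
$$
The next lemma is a form of the classical variance bound for deleted estimates \cite{DW,KKV}.

\begin{lemma}\label{L2}
$\E|\Gamma(\phi,\psi)|^2\lesssim\E[N(\phi)N_\infty(\psi)]$.
\end{lemma}

\begin{proof}
Let $X_i=\phi_i\psi_i$, and let $P_i$ subtract the expectation over the $i$th observation. Then $\Gamma=\sum_iP_iX_i$, and the $P_i$ are commuting orthogonal projections in $L^2$. For $i\ne j$ we have $\langle P_iX_i,P_jX_j\rangle=\langle P_iP_jX_i,P_iP_jX_j\rangle$. Also $P_j$ annihilates $X_i^j=\phi^{ij}(x_i)\psi^{ij}(x_i)$. Hence
$$
\E|\Gamma|^2\le\sum_i\E|X_i|^2+\sum_{i\ne j}\E|X_i-X_i^j|^2 .
$$
Now use $X_i-X_i^j=\phi_i\nabla_j\psi_i+(\psi_i-\nabla_j\psi_i)\nabla_j\phi_i$ and the conditional Cauchy--Schwarz inequality.
\end{proof}

Let $\bar f_z=(nL_K+z)^{-1}nL_Kf_\rho$, $b_z=\bar f_z-f_\rho$ and $\beta_t=n\|b_t\|_\rho^2$. The function $\beta_t$ is nondecreasing, and the spectral theorem gives
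$$
\int_{t_0}^\infty\frac{\beta_t}{t^2}\,dt=\langle f_\rho,(L_K+\lambda_0)^{-1}f_\rho\rangle_\rho=\frac{\mathcal D(\lambda_0)}{\lambda_0}\le B^2 .
$$
Moreover $\|\bar f_{n\lambda}\|_K^2\le\mathcal D(\lambda)/\lambda\le B^2$ for $\lambda\ge\lambda_0$. Therefore, for $z$ near $T$,
\begin{equation}\label{beta}
\sum_{U\in\mathcal T}\frac{\beta_U}{U}\lesssim B^2,\qquad\beta_T\le TB^2,\qquad n\|b_z\|_\rho^2\lesssim\beta_T,\qquad\|b_z\|_\infty\lesssim B .
\end{equation}
Decompose the error $g_z^H=f_z^H-f_\rho$ as $b_z+u_z^H+v_z^H$, where
\begin{gather*}
v_z^H=(\sC^H+z)^{-1}\sum_{j\notin H}\xi_jK_j,\qquad u_z^H=(\sC^H+z)^{-1}\eta_z^H,\\
\eta_z^H=-\sum_{j\notin H}b_z(x_j)K_j-z\bar f_z .
\end{gather*}
The rule $c_z=b_z+u_z$ is the error for noiseless labels. Bold letters denote the vectors $(\phi_i)_i$. Thus $\bc_z=(S_z-I)\ff$, $\bg_z=\bc_z+S_z\xi$ and $\ell=\xi-\bg_z$.

Call a random holomorphic function $F$ \emph{small} if $\E\|F(z)\|^2\lesssim(B^2+\beta_T)/T$ whenever $z$ is near $T$. By \eqref{Cauchy} and \eqref{beta},
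\begin{equation}\label{small}
F\text{ small}\quad\Longrightarrow\quad\E\sup_{t\in J}\|F(t)\|^2\lesssim B^2 .
\end{equation}

\begin{lemma}\label{L3}
Let $\delta_z^i=f_z-f_z^i$. The following are small:
\begin{itemize}
\item[(a)] the vectors $\bu_z$, $\bb_z+A_z\ff$ and $\bc_z+A_z\ff$, and $(u_z^i)_i\in(L^2_{\rho_X})^n$;
\item[(b)] the scalars $B^{-1}\Gamma(u_z,b_z+c_z)$ and $B^{-1}\Gamma(c_z,v_z)$;
\item[(c)] $g_z$ and $\sum_i\delta_z^i$ in $L^2_{\rho_X}$, and $(\delta_z^i)_i\in(L^2_{\rho_X})^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $z\bar f_z=-nL_Kb_z$, the element $\eta_z=\eta_z^\emptyset$ is the centered sum of the independent terms $-b_z(x_j)K_j$. Put $\Omega=\|\eta_z\|_K^2+|\bb_z|^2$. By \eqref{beta},
\begin{equation}\label{Om}
\E\Omega\lesssim\beta_T,\qquad\E\Omega^2\lesssim\beta_T^2+B^2\beta_T\lesssim TB^2\beta_T .
\end{equation}
The entries of $\bb_z+A_z\ff$ are $-u_z^\emptyset(x_i)$, so \eqref{row} gives $|\bb_z+A_z\ff|^2\le\Omega/T$. By Lemma \ref{L1}(a), $\bu_z=-(\bb_z+A_z\ff)-(\diag k)A_z\ff$. Hence $|\bu_z|^2\lesssim\Omega/T$ and $|\bc_z|^2\lesssim\Omega$. As $\bc_z=\bb_z+\bu_z$ and $\E\sum_i\|u_z^i\|_\rho^2=\E|\bu_z|^2$, part (a) follows.

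(b) Lemma \ref{L1}(c) with labels $\ff$ gives $|\nabla_ju_i|=|\nabla_jc_i|\lesssim|S_{ij}|(|c_i|+|c_j|)$. Also $|c_i|\lesssim B+\|\eta_z^i\|_K/T\lesssim B+\sqrt\Omega/T$. Using Lemma \ref{L1}(b), we obtain
$$
N(u_z)\lesssim\Omega/T,\qquad N(c_z)\lesssim\Omega,\qquad N_\infty(b_z+c_z)\lesssim B^2+\Omega/T^2 .
$$
With labels $\xi$, Lemma \ref{L1} and \eqref{Wh} give $\|v_i\|_4\lesssim M|S_{i\cdot}|$ and $\|\nabla_jv_i\|_4\lesssim M|S_{ij}|$. Thus
\begin{equation}\label{Nv}
N_\infty(v_z)\lesssim M^2/T .
\end{equation}
By Lemma \ref{L2} and \eqref{Om}, both $\Gamma(u_z,b_z+c_z)$ and $\Gamma(c_z,v_z)$ have second moment $\lesssim B^2\beta_T/T$.

(c) Add an independent observation, keeping $z$ and $b_z$ unchanged. In this part $S,\ell,\xi,\bc,\bg$ refer to the enlarged sample. The element $\eta_z$ gains one summand, so $\E|\bc|^2\lesssim\beta_T$ still holds. By exchangeability and $T\le n$,
\begin{equation}\label{risk}
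(n+1)\E\|g_z\|_\rho^2=\E|\bg|^2\lesssim\beta_T+M^2\E\|S\|_F^2\lesssim n(B^2+\beta_T)/T .
\end{equation}
In particular $\E|\ell|^2\lesssim nB^2$. Exchangeability and Lemma \ref{L1}(c) also give
\begin{gather*}
(n+1)\E\sum_j\|\delta_z^j\|_\rho^2=\E\sum_{i\ne j}|S_{ij}\ell_j^i|^2\lesssim\frac{\E|\ell|^2}{T},\\
(n+1)\E\Big\|\sum_j\delta_z^j\Big\|_\rho^2=\E\sum_i\Big|\sum_{j\ne i}S_{ij}\ell_j^i\Big|^2 .
\end{gather*}
Since $\ell_j^i=\ell_j+S_{ji}\ell_i^j$, the last inner sum differs from $(S\ell)_i$ by at most a constant times $\sum_j|S_{ij}|^2(|\ell_i|+|\ell_j|)$. The matrix $(|S_{ij}|^2)$ has row and column sums $\lesssim1/T$, so the vector of these differences has norm $\lesssim|\ell|/T$. Finally, $\E|S\ell|^2\lesssim M^2\E\|S\|_F^2+\E|\bg|^2$, which is bounded in \eqref{risk}.
\end{proof}

We turn to differences. Write $A_*,S_*,b_*$ and so on for the values at $t_*$, and put
$$
h_t=(A_*-A_t)\ff,\qquad\Delta_t=S_t-S_*,\qquad d_t^2=|h_t|^2+M^2\|\Delta_t\|_F^2 .
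$$
The coordinates of $A_t\ff$ in an eigenbasis of $\mathbb K$ are monotone in $t$. Apart from its zero entry, the $i$th row of $S_t$ is $(\mathbb K^i+t)^{-1}(K(x_j,x_i))_{j\ne i}$, where $\mathbb K^i$ is the kernel matrix without $x_i$. Its coordinates in an eigenbasis of $\mathbb K^i$ are monotone as well. Hence $d_t$ grows as $t$ moves away from $t_*$, and for $t,t'$ on the same side of $t_*$,
\begin{equation}\label{order}
|h_t-h_{t'}|^2+M^2\|S_t-S_{t'}\|_F^2\le|d_t^2-d_{t'}^2| .
\end{equation}
A family $X$ of random variables indexed by $t,t'\in J$, and possibly by a further parameter, is called \emph{negligible} if
$$
\E\sup\{|X|-\varepsilon(d_t^2+d_{t'}^2)\}\lesssim B^2/\varepsilon\qquad\text{for all }0<\varepsilon\le1 .
$$
Fixed linear combinations of negligible families are negligible, and so is every family with $\E\sup|X|\lesssim B^2$.

\begin{lemma}\label{L4}
Condition on the inputs. Let $w_t\ge0$ be nonrandom, continuous and nondecreasing as $t$ moves away from $t_*$, with $w_{t_*}=0$. Let $X_t$ be a continuous process with $X_{t_*}=0$. Suppose that
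$$
\|X_t-X_{t'}\|_p^2\le L^2\big(|w_t-w_{t'}|+\varrho\,|1/t-1/t'|\big)
$$
whenever $t,t'$ lie on the same side of $t_*$ and $w_t,w_{t'}\le\varrho$. Then $\sup_{t\in J}(|X_t|-\varepsilon w_t)$ has conditional expectation $\lesssim L^2/\varepsilon$.
\end{lemma}

\begin{proof}
Consider one side of $t_*$. On $\{w_t\le\varrho\}$ use the time $w_t+\varrho|1/t-1/t_*|$, which runs through an interval of length at most $2\varrho$. The largest of the $2^m$ increments on its $m$th dyadic partition has $L^p$ norm at most $2^{m/p}L(2^{1-m}\varrho)^{1/2}$. These bounds are summable because $p>2$. So $Y(\varrho)=\sup_{w_t\le\varrho}|X_t|$ satisfies $\|Y(\varrho)\|_p\lesssim L\sqrt\varrho$. With $\varrho_m=2^mL^2/\varepsilon^2$, the supremum in question is at most
$$
Y(\varrho_0)+\sum_{m\ge1}\big(Y(\varrho_m)-\varepsilon\varrho_m/2\big)_+ .
$$
Since $(Y-a)_+\le Y^pa^{1-p}$, the $m$th term has mean $\lesssim2^{m(1-p/2)}L^2/\varepsilon$.
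\end{proof}

\begin{lemma}\label{L5}
The family $\xi^T(\bg_t-\bg_*)$ is negligible. There is $Z_1\ge0$ with $\E Z_1\lesssim B^2$ such that $d_t^2\lesssim|\bg_t-\bg_*|^2+Z_1$ for all $t\in J$.
\end{lemma}

\begin{proof}
We have $\bg_t-\bg_*=h_t+\Delta_t\xi+\omega_t-\omega_*$, where $\omega_z=\bc_z+A_z\ff$ is small and depends only on the inputs. Hence $B^{-1}\xi^T\omega_z$ is small too. The matrix $\Delta_t$ has zero diagonal. By \eqref{Wh} and \eqref{order}, Lemma \ref{L4} applies to $\xi^Th_t+\xi^T\Delta_t\xi$ with $w_t=d_t^2$ and $L\lesssim M$. This proves the first claim.

For the second, let
$$
X_t=|h_t+\Delta_t\xi|^2-\E_\xi|h_t+\Delta_t\xi|^2=2\xi^T\Delta_t^Th_t+|\Delta_t\xi|^2-\E_\xi|\Delta_t\xi|^2 .
$$
Since $\|S_t\|\lesssim1$, we have $\|\Delta_t^T\Delta_t-\Delta_{t'}^T\Delta_{t'}\|_F\lesssim\|S_t-S_{t'}\|_F$. Write $S_z=I-A_z-G_z$ with $G_z=(\diag k)A_z$. The bound $\|G_z\|\le2/T$ and Cauchy's formula give $\|G_t-G_{t'}\|\lesssim|1/t-1/t'|\le1$. As the matrices $A_t$ commute,
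$$
\Delta_t^Th_t-\Delta_{t'}^Th_{t'}=(\Delta_t^T+A_*-A_{t'})(h_t-h_{t'})-(G_t-G_{t'})^Th_{t'} .
$$
If $d_{t'}^2\le\varrho$, this vector has squared norm $\lesssim|h_t-h_{t'}|^2+\varrho|1/t-1/t'|$. So Lemma \ref{L4} applies to $X_t$ with $w_t=d_t^2$ and $L\lesssim M$. Finally $\E_\xi|h_t+\Delta_t\xi|^2\ge(\sigma/M)^2d_t^2$. Take $\varepsilon=\sigma^2/(2M^2)$ and use \eqref{small} for $\omega$.
\end{proof}

\begin{lemma}\label{L6}
The families $\Gamma(b_t,b_t)-\Gamma(b_*,b_*)$ and $\Gamma(b_t-b_{t'},b_t-b_{t'})$ are negligible. There is $Z_2\ge0$ with $\E Z_2\lesssim B^2$ such that $n\|b_t-b_*\|_\rho^2\lesssim d_t^2+Z_2$ for all $t\in J$.
\end{lemma}

\begin{proof}
Let $(\varphi,\psi)$ be either $(\pm(b_t^2-b_*^2),\,b_t-b_*)$ or $(\pm(b_t-b_{t'})^2,\,b_t-b_{t'})$. Put $a_t=|\bb_t-\bb_*|^2$, $\bar a_t=n\|b_t-b_*\|_\rho^2$ and
$$
\Theta=\E\sup_{t,t'}\Big\{\sum_i\varphi(x_i)-n\int\varphi\,d\rho_X-\varepsilon(a_t+\bar a_t+a_{t'}+\bar a_{t'})\Big\}.
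$$
We symmetrize with an offset, as in \cite{LRS}. Express the population terms as expectations over an independent copy of the inputs, and exchange each input with its copy at random. The offset is invariant under these exchanges. With independent signs $\zeta_i$ we get
$$
\Theta\le2\E\sup_{t,t'}\Big\{\sum_i\zeta_i\varphi(x_i)-\varepsilon(a_t+a_{t'})\Big\}.
$$
The contraction inequality \cite{MZ} states that such an expectation, with any offset, does not decrease if each coefficient of $\zeta_i$ is replaced by one with larger absolute increments in the index. By \eqref{beta}, the increments of $\varphi(x_i)$ are at most $C_1B$ times those of $\psi(x_i)$, with $C_1$ absolute. Hence
$$
\Theta\le4\E\sup_t\big\{C_1B|\zeta^T(\bb_t-\bb_*)|-\varepsilon a_t\big\}.
$$
Now $\bb_t-\bb_*=h_t+\omega_t-\omega_*$, where this time $\omega_z=\bb_z+A_z\ff$. Both $\omega_z$ and $\zeta^T\omega_z$ are small, and $a_t\ge|h_t|^2/2-4\sup_J|\omega|^2$. Lemma \ref{L4} applies to $C_1B\zeta^Th_t$ with $w_t=|h_t|^2$ and $L\lesssim B$, by Khintchine's inequality and the monotone coordinates of $h_t$. Therefore $\Theta\lesssim B^2/\varepsilon$.

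Take $\varphi=-(b_t-b_{t'})^2$, $t'=t_*$ and $\varepsilon=1/3$. This gives $\E\sup_t(\bar a_t-2a_t)\lesssim B^2$. Since $a_t\le2d_t^2+8\sup_J|\omega|^2$, we obtain $a_t+\bar a_t\lesssim d_t^2+Z_2$. Inserting this in the bound for $\Theta$ and rescaling $\varepsilon$ proves negligibility.
\end{proof}

The remaining terms involve both the noise and the randomness of the inputs. We treat them by summing successive differences over the blocks.

\begin{lemma}\label{L7}
For $\phi=b$ and for $\phi=v$, the family $\Gamma(\phi_t-\phi_*,v_\tau)$, indexed by $t$ and the further parameter $\tau\in J$, is negligible.
\end{lemma}

\begin{proof}
Let $\nu_T=n\|Tb_T'\|_\rho^2$ if $\phi=b$, and $\nu_T=M^2\|TS_T'\|_F^2$ if $\phi=v$. We first show that, for $z$ near $T$,
\begin{equation}\label{local}
\E N(\phi_z-\phi_T)\lesssim\E\nu_T,\qquad\operatorname{Var}\nu_T\lesssim M^2\,\E\nu_T/T .
\end{equation}
For $\phi=b$ the quantity $\nu_T$ is deterministic, and \eqref{local} follows from
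\begin{equation}\label{res}
|(\mu+z)^{-1}-(\mu+T)^{-1}|\le T(\mu+T)^{-2}.
\end{equation}

Let $\phi=v$. Put $m_i=|TS_{i\cdot}'(T)|^2$, $m=\sum_im_i$ and $W=S_z-S_T$. A superscript $j$ marks the same quantity for the sample without observation $j$, with rows padded by zero. By the spectral theorem and \eqref{res},
$$
m_i=T^2\langle K_i,\sC^i(\sC^i+T)^{-4}K_i\rangle_K=\frac{T^2}{6}(zk_i)'''(T)\le\frac1T,\qquad|W_{i\cdot}|^2\le m_i .
$$
Lemma \ref{L1}(c) holds for all labels. With $e_j$ the $j$th unit row, it gives
\begin{equation}\label{rows}
S_{i\cdot}-S_{i\cdot}^j=S_{ij}(e_j-S_{j\cdot}^i).
\end{equation}
Differentiating at $T$, where all rows have norm at most $1/2$, yields $(m_i^j)^{1/2}\le\frac52m_i^{1/2}+\frac12(m_j^i)^{1/2}$. Adding the same inequality with $i$ and $j$ exchanged, we find $m_j^i\lesssim m_i+m_j$. The row \eqref{rows} is the coefficient of $\xi$ in $\nabla_jv_i$. Its change from $T$ to $z$ has norm $\lesssim|W_{ij}|+|S_{ij}(T)|(m_j^i)^{1/2}$. By \eqref{Wh} and Lemma \ref{L1}(b),
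$$
N(v_z-v_T)\lesssim M^2\Big(\|W\|_F^2+\sum_{i\ne j}S_{ij}(T)^2(m_i+m_j)\Big)\lesssim M^2m=\nu_T .
$$

For the variance, the Sherman--Morrison formula gives $k_i^j-k_i=(1+k_j^i)S_{ij}^2$. Multiply by $z$ and write $S_{ij}(z)^2=S_{ij}(T)^2+W_{ij}(S_{ij}(z)+S_{ij}(T))$. Take three derivatives at $T$, exactly for the first summand and by Cauchy's formula for the second. The result is
$$
|m_i^j-m_i|\lesssim S_{ij}(T)^2m_j^i+\operatorname{av}\big\{|W_{ij}|(|S_{ij}(z)|+|S_{ij}(T)|)\big\}.
$$
Summing over $i\ne j$ and using the column bound of Lemma \ref{L1}(b), we get
$$
|m-m^j|\lesssim a_j+T^{-1/2}\operatorname{av}|W_{\cdot j}|,\qquad a_j=m_j+\sum_iS_{ij}(T)^2(m_i+m_j).
$$
Here $a_j\lesssim1/T$ and $\sum_ja_j\lesssim m$. Thus $\sum_j|m-m^j|^2\lesssim m/T$. The Efron--Stein inequality $\operatorname{Var}m\le\sum_j\E|m-m^j|^2$ completes the proof of \eqref{local}.

Now let $\phi$ be either rule. Put $\bar\nu_T=\E\nu_T$ and
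$$
O_T=\sup_{\tau\in J}\,\sup_{t\in J_T}|T\partial_t\Gamma(\phi_t,v_\tau)| .
$$
Apply \eqref{Cauchy} in each variable to $\Gamma(\phi_z-\phi_T,v_{z'})$, with $z'$ near $U\in\mathcal T$. Lemma \ref{L2}, \eqref{Nv} and \eqref{local} give
\begin{equation}\label{OT}
\E O_T^2\lesssim\sum_{U\in\mathcal T}\frac{M^2\bar\nu_T}{U}\lesssim\frac{M^2\bar\nu_T}{t_0}.
\end{equation}
Let $\alpha_TT$ be the length of the part of $J_T$ between $t_*$ and $t$. Then
$$
|\Gamma(\phi_t-\phi_*,v_\tau)|\le\sum_{T\in\mathcal T}\alpha_TO_T .
$$
The spectral coordinates of $b_t$ and of the rows of $S_t$ are monotone, and their derivatives vary by a factor of at most $(5/4)^2$ on a block. Hence $\sum_T\alpha_T^2\nu_T$ is $\lesssim n\|b_t-b_*\|_\rho^2$ if $\phi=b$, and $\lesssim M^2\|\Delta_t\|_F^2$ if $\phi=v$. In both cases it is $\lesss im d_t^2+Z_2$ by Lemma \ref{L6}.

Blocks with $\bar\nu_T=0$ have $O_T=0$ almost surely. For the others,
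$$
\sup_{0\le\alpha\le1}(\alpha O_T-\varepsilon\alpha^2\nu_T)\le\frac{O_T^2}{2\varepsilon\bar\nu_T}+O_T\mathbf 1\{\nu_T<\bar\nu_T/2\}.
$$
By \eqref{local} and Chebyshev's inequality, the last event has probability $\lesssim M^2/(T\bar\nu_T)$. By \eqref{OT} and the Cauchy--Schwarz inequality, the right side has mean $\lesssim M^2/(\varepsilon t_0)$. Summing over the $\#\mathcal T\lesssim t_0$ blocks and rescaling $\varepsilon$ finishes the proof.
\end{proof}

We can now prove the results of Section 3.

\begin{proof}[Proof of Proposition \ref{P}]
Let $t=n\lambda$ and $t'=n\lambda'$. Then $n\mathcal C(\lambda)=|\xi-\bg_t|^2$ and $n\mathcal V(\lambda,\lambda')=|\bg_t-\bg_{t'}|^2$. Since $|\bg_t|^2=\Gamma(g_t,g_t)+\sum_i\|g_t-\delta_t^i\|_\rho^2$, we have
\begin{align*}
n\mathcal C(\lambda)-n\mathcal E(\lambda)={}&|\xi|^2-2\xi^T\bg_t+\Gamma(b_t,b_t)+\Gamma(v_t,v_t)\\
&+\Gamma(u_t,b_t+c_t)+2\Gamma(c_t,v_t)-2\Big\langle g_t,\sum_i\delta_t^i\Big\rangle_\rho+\sum_i\|\delta_t^i\|_\rho^2 .
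\end{align*}
By Lemma \ref{L3} and \eqref{small}, the supremum of the absolute value of the second line has mean $\lesssim B^2$. The first line minus its value at $t_*$ is negligible by Lemmas \ref{L5}--\ref{L7}, because $\Gamma(v_t,v_t)-\Gamma(v_*,v_*)=\Gamma(v_t-v_*,v_t+v_*)$. So $n$ times the left side of \eqref{P1} is negligible.

Next put $b^\circ=b_t-b_{t'}$, $v^\circ=v_t-v_{t'}$ and $\phi=b^\circ+v^\circ$. By Lemmas \ref{L6} and \ref{L7},
$$
\Gamma(\phi,\phi)=\Gamma(b^\circ,b^\circ)+\Gamma(2b^\circ+v^\circ,v_t-v_{t'})
$$
is negligible. Lemma \ref{L3}(a), (c) and the triangle inequality give $Y\ge0$ with $\E Y^2\lesssim B^2$ such that, for all $t,t'$,
$$
|\bg_t-\bg_{t'}|\le\Big(\sum_i\phi_i^2\Big)^{1/2}+Y,\qquad\Big(\sum_i\|\phi^i\|_\rho^2\Big)^{1/2}\le\sqrt n\,\|f_t-f_{t'}\|_\rho+Y .
$$
The two sums differ by $\Gamma(\phi,\phi)$. Using $(a+Y)^2\le\sqrt2a^2+4Y^2$ twice, we get
$$
|\bg_t-\bg_{t'}|^2\le2n\|f_t-f_{t'}\|_\rho^2+\sqrt2\,|\Gamma(\phi,\phi)|+10Y^2 .
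$$
Finally, Lemma \ref{L5} allows us to replace $d_t^2$ by $|\bg_t-\bg_*|^2$ in the definition of negligibility. Dividing by $n$ gives \eqref{P1} and \eqref{P2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $\lambda_*\in\Lambda$. Put $V=\mathcal V(\hat\lambda_1,\hat\lambda_2)$ and $V_*=\mathcal V(\hat\lambda_1,\lambda_*)+\mathcal V(\hat\lambda_2,\lambda_*)$. Comparing the minimizer with the pairs $(\lambda_*,\hat\lambda_2)$ and $(\hat\lambda_1,\lambda_*)$ gives
$$
\tfrac12\{\mathcal C(\hat\lambda_1)+\mathcal C(\hat\lambda_2)\}-\mathcal C(\lambda_*)\le\frac V8-\frac{V_*}{16}.
$$
By the parallelogram law and Proposition \ref{P},
\begin{align*}
\|\hat f_D-f_\rho\|_\rho^2&=\tfrac12\{\mathcal E(\hat\lambda_1)+\mathcal E(\hat\lambda_2)\}-\tfrac14\|f_{D,\hat\lambda_1}-f_{D,\hat\lambda_2}\|_\rho^2\\
&\le\mathcal E(\lambda_*)+\frac V8-\frac{V_*}{16}+\frac{\varepsilon V_*}{2}+Z-\frac{V-\varepsilon V_*-Z}{8}.
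\end{align*}
For $\varepsilon=1/10$ the right side equals $\mathcal E(\lambda_*)+9Z/8$. Take expectations and then the infimum over $\lambda_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\lambda_*\in\Lambda$. Inequality \eqref{P2} with $\lambda'=\lambda_*$ and $\varepsilon=1/2$ gives $\mathcal V(\lambda,\lambda_*)\le8\mathcal E(\lambda)+8\mathcal E(\lambda_*)+2Z'$, where $\E Z'\lesssim B^2/n$. Let $\lambda^\circ$ minimize $\mathcal E$ over $\Lambda$, and let $G=\mathcal E(\hat\lambda)-\mathcal E(\lambda^\circ)$. Apply \eqref{P1} at $\hat\lambda$ and at $\lambda^\circ$. Since $\mathcal C(\hat\lambda)\le\mathcal C(\lambda^\circ)$ and $\mathcal E(\lambda^\circ)\le\mathcal E(\lambda_*)$,
$$
G\le\varepsilon\{8G+32\mathcal E(\lambda_*)+4Z'\}+2Z .
$$
Hence $\E G\lesssim\varepsilon R^*+B^2/(\varepsilon n)$ for all $\varepsilon\le1/16$. Optimizing over $\varepsilon$ proves the theorem.
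\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Use \eqref{risk} at $z=T=n\lambda$. Lemma \ref{L1}(a) gives $\|S\|_F^2\le4\Tr(I-A_T)$. By concavity of $\sC\mapsto\Tr(\sC(\sC+T)^{-1})$, the mean of the last trace for $n+1$ observations is at most $2\mathcal N(\lambda)$. Thus $\E\,\mathcal E(\lambda)=O(\lambda^{2r}+\lambda^{-s}/n)$. For large $n$ the set $\Lambda$ contains a point within a factor two of $n^{-1/(2r+s)}$, so $R^*=O(n^{-2r/(2r+s)})$. Also $\mathcal D(\lambda)=O(\lambda^{\min\{2r,1\}})$, so $B^2/n=O(n^{-\min\{2r,1\}})$, which is of smaller order. Apply Theorems \ref{T1} and \ref{T2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Let $\mathcal X$ be a point, $K=1$ and $f_\rho=a/\sqrt n$. The choices $\lambda=1$ and $\lambda=1/2$ give
$$
nR^*\le\min\{(a^2+1)/4,\ (a^2+4)/9\}.
$$
For standard Gaussian $a$, the right side has mean $1/2-c_1$ with $c_1>0$, whereas $n$ times the Bayes risk is $1/2$. We may clip $\tilde f$ to $[-1,1]$. The values $|a|>\sqrt n$ then contribute $o(1)$ to both means, and (a) follows.

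(b) Let $d=\lfloor n^{1/3}\rfloor$ and $m=n/d$. Take $\rho_X$ uniform on $\mathcal X=\{1,\dots,d\}$, $K(x,x')=\mathbf 1\{x=x'\}$ and $\Lambda=\{m/n,2m/n\}$. Let $n_x$ be the number of observations at $x$ and $Y_x$ the sum of their labels, so that $f_t(x)=Y_x/(n_x+t)$. Consider the priors under which the values $f_\rho(x)$ are independent centered Gaussians of variance $1/\tau_\pm$, where $\tau_\pm=\frac75m(1\pm d^{-1/2})$. The posterior mean of $f_\rho$ is $f_{\tau_\pm}$. Hence the posterior mean of $\mathcal E(m/n)-\mathcal E(2m/n)$ is
$$
\Psi_\pm=\frac1d\sum_xY_x^2\Big(\frac1{n_x+m}-\frac1{n_x+2m}\Big)\Big(\frac1{n_x+m}+\frac1{n_x+2m}-\frac2{n_x+\tau_\pm}\Big).
$$
Given the inputs, the $Y_x$ are independent centered Gaussians of variance $n_x+n_x^2/\tau_\pm$. Outside an event whose probability decays faster than any power of $n$, we have $|n_x/m-1|\le n^{-1/4}$ for all $x$ and $\sum_xY_x^2\ge dm/2$. The last factor in $\Psi_\pm$ would vanish at $n_x=m$, $\tau_\pm=7m/5$, and $n^{-1/4}=o(d^{-1/2})$. A first-order expansion therefore gives
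$$
\pm\Psi_\pm\ge\frac{c_2}{m\sqrt d}\ge c_3n^{-5/6}.
$$
The two laws of the data differ only through the variances of the $Y_x$, whose ratios are $1+O(d^{-1/2})$. Their Kullback--Leibler divergence is thus bounded, so the two error probabilities of any test have a sum bounded below. Under one of the priors, $\tilde\lambda$ consequently picks the worse parameter with probability bounded below. Since $R^*$ is at most the risk of the better fixed parameter, the prior mean of $\E\,\mathcal E(\tilde\lambda)-R^*$ is at least $c_4n^{-5/6}$. The exceptional event does not affect this bound, because the errors have bounded second moments. For the same reason we may discard the event $\|f_\rho\|_\rho^2>2/m$, whose probability is exponentially small in $d$. Every remaining $f_\rho$ has $\|f_\rho\|_K^2\le2d/m\le1$ and $R^*\le\|f_\rho\|_\rho^2+1/(4m)\le3n^{-2/3}$.
\end{proof}

\begin{thebibliography}{99}
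\bibitem{Allen} D.~M. Allen, The relationship between variable selection and data augmentation and a method for prediction, Technometrics 16 (1974).
\bibitem{Andrews} D.~W.~K. Andrews, Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors, J. Econometrics 47 (1991).
\bibitem{Audibert} J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, NIPS (2007).
\bibitem{BY} P.~C. Bellec, D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, ICML (2020).
\bibitem{BMM} G. Blanchard, P. Math\'e, N. M\"ucke, Lepskii principle in supervised learning, arXiv preprint (2019).
\bibitem{CDV} A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007).
\bibitem{CY} A. Caponnetto, Y. Yao, Cross-validation based adaptation for regularization operators in learning theory, Anal. Appl. 8 (2010).
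\bibitem{CG} A. Celisse, B. Guedj, Stability revisited: new generalisation bounds for the leave-one-out, arXiv preprint (2016).
\bibitem{CW} A. Celisse, M. Wahl, Analyzing the discrepancy principle for kernelized spectral filter learning algorithms, J. Mach. Learn. Res. 22 (2021).
\bibitem{DRZ} D. Dai, P. Rigollet, T. Zhang, Deviation optimal learning using greedy $Q$-aggregation, Ann. Statist. 40 (2012).
\bibitem{DPR} E. De Vito, S. Pereverzyev, L. Rosasco, Adaptive kernel methods using the balancing principle, Found. Comput. Math. 10 (2010).
\bibitem{DW} L. Devroye, T. Wagner, Distribution-free inequalities for the deleted and holdout error estimates, IEEE Trans. Inform. Theory 25 (1979).
\bibitem{KKV} S. Kale, R. Kumar, S. Vassilvitskii, Cross-validation and mean-square stability, Innovations in Computer Science (2011).
\bibitem{KRV} V. Kanade, P. Rebeschini, T. Va\v{s}kevi\v{c}ius, Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, J. Mach. Learn. Res. 25 (2024).
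\bibitem{Kneip} A. Kneip, Ordered linear smoothers, Ann. Statist. 22 (1994).
\bibitem{Li} K.-C. Li, Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, Ann. Statist. 14 (1986).
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, COLT (2015).
\bibitem{Lin} S.-B. Lin, Adaptive parameter selection for kernel ridge regression, arXiv preprint (December 2023).
\bibitem{LMP} S. Lu, P. Math\'e, S.~V. Pereverzev, Balancing principle in supervised learning for a general regularization scheme, Appl. Comput. Harmon. Anal. 48 (2020).
\bibitem{MZ} R. Meir, T. Zhang, Generalization error bounds for Bayesian mixture algorithms, J. Mach. Learn. Res. 4 (2003).
\bibitem{MS} T. Misiakiewicz, B. Saeed, A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator, arXiv preprint (2024).
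\bibitem{NM} M. Nguyen, N. M\"ucke, A smoothed discrepancy principle for random feature methods and neural networks, arXiv:2609.21017 (2026).
\bibitem{PWRT} P. Patil, Y. Wei, A. Rinaldo, R.~J. Tibshirani, Uniform consistency of cross-validation estimators for high-dimensional ridge regression, AISTATS (2021).
\bibitem{WCW} C. Wang, Z. Chen, Y. Wang, Adaptive regularization for random features: a neighboring early-stopping rule with oracle-rate guarantees, arXiv:2608.25513 (2026).
\bibitem{Whittle} P. Whittle, Bounds for the moments of linear and quadratic forms in independent variables, Theory Probab. Appl. 5 (1960).
\end{thebibliography}
\end{document}
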